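\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Choosing an Equilibrium Target in the\\ Sequential Static Nuel Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the \emph{sequential static Nuel}, the $N$-player form of the classical truel. The players fire in a fixed cyclic order, each must aim at a living opponent of his choice, player $i$ hits with probability $p_i$ whoever the target is, and the last survivor wins. With three players, equilibrium play is to aim at the strongest opponent. We prove that, when $N$ is part of the input and the $p_i$ are written in binary, finding the first shooter's target in a stationary subgame perfect equilibrium is PSPACE-complete. Hardness holds for every such equilibrium. It persists when the players maximize discounted lifetime, with a discount factor exponentially close to one. The construction uses exponentially small hit probabilities and does not give hardness of approximation at constant precision.
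\end{abstract}

\section{Introduction}\label{sec01}

A \emph{static Nuel} is a shooting contest among $N$ players who do not move. In the version considered here they fire one at a time, in a fixed cyclic order, and may not abstain. Player $i$ kills his chosen target with probability $p_i$, his \emph{marksmanship}, and the last survivor wins. An instance is thus a list of $N$ numbers, and the only question a player ever faces is whom to shoot.

The three-player game, or \emph{truel}, has a long history \cite{Shubik,Gardner,Knuth,Kilgour}. It is best known for two phenomena: the weakest player may be the likeliest winner, and he may wish to waste his shot. Larger games are considered in \cite{Zee,AT}. Kehagias \cite{Keh} analyzed a two-player duel with discounted survival payoffs, and proposed the Nuel and terminal payoffs as the next objects of study. Mastrakoulis and Kehagias \cite{MK} took up both proposals, under exactly the rules stated above. They proved that a stationary equilibrium exists for every $N$, and that for $N=3$ each player aims at his strongest opponent. For general $N$ their solution method passes through all subsets of the players.

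This leaves open whether the Nuel has an efficiently computable targeting rule, as the truel does. We show that it has none unless $\mathrm P=\mathrm{PSPACE}$. Given the marksmanships in binary, it is PSPACE-complete to determine the first target in a stationary subgame perfect equilibrium. We know of no earlier hardness result for the game. The difficulty is that there is no board on which to build a reduction: everybody can shoot everybody, so every restriction on play must be produced by incentives. Our reduction uses eleven core players and a crowd of very poor shots. Two of the core players prefer to waste their bullets on the crowd, and in choosing their victims they play a PSPACE-hard game against each other.

Section \ref{sec02} defines the game and states the theorem. Section \ref{sec03} constructs the hard instances and computes some basic payoffs. Section \ref{sec04} analyzes their equilibria and proves the theorem. Section \ref{sec05} treats discounted payoffs and the limits of the result, and Section \ref{sec06} lists open problems.

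\section{The Game}\label{sec02}

Each player $i$ has a rational marksmanship $p_i\in(0,1)$, and $q_i=1-p_i$. ``Stronger'' means having larger marksmanship. A \emph{state} consists of the set $A$ of living players and the shooter $i\in A$. The shooter names a target $k\in A\setminus i$, who dies with probability $p_i$. The turn then passes to the next living player. The last survivor receives $1$ and the others receive $0$.

A \emph{stationary profile} assigns a distribution over targets to each state. We write $V_j$ for the resulting probability that $j$ wins from a given state. The shooter's \emph{option} $k$ is his winning probability immediately after killing $k$.

By an \emph{equilibrium} we mean a stationary profile which is a Nash equilibrium from every state. The chance of a hit and the state after a miss do not depend on the target, and the expected duration is bounded over all strategies. Hence a stationary profile is an equilibrium iff every shooter uses only his best options. Options refer to smaller sets of players, so backward induction with ties broken by lowest index gives an equilibrium, which we call \emph{canonical}. In a \emph{$\xi$-equilibrium}, every option used is within $\xi$ of the best.

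\begin{theorem}\label{main}
\normalfont
(a) From a closed quantified Boolean formula $\Phi$ one can compute in polynomial time a Nuel with pairwise distinct marksmanships, a set $J$ of players and a rational $\xi>0$ with the following property. In every $\xi$-equilibrium, the first shooter aims at a member of $J$ with probability one if $\Phi$ is true, and with probability zero if $\Phi$ is false.

(b) The canonical target at any given state of any Nuel can be computed in polynomial space.

In particular, deciding whether the canonical first target lies in a given set is PSPACE-complete.
\end{theorem}

\section{Some Basic Constructions and Their Payoffs}\label{sec03}

\subsection{The Token Game}

A \emph{token game} is given by tokens $1,\dots,m$ with integer values $v_k$, an integer $n$ and an integer interval $I=[a,b]$. In each of $n$ rounds \emph{Breaker} removes a token and then \emph{Maker} removes one. Maker wins iff the sum of the removed values lies in $I$.

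This differs from the subset-sum games of \cite{FJ} in that both players draw from one pool, in any order. We recover the order of the quantifiers by a parity device, in the spirit of the Paired SAT game of \cite{GOTT}.

\begin{proposition}\label{token}
\normalfont From $\Phi$ one can compute in polynomial time a token game, an integer $\Omega$ and a set $J$ of tokens such that:
\begin{enumerate}
\item $I$ and all values lie in $[-\Omega,\Omega]$, the values include $\pm\Omega$ and at least one other, and each occurs $3n$ times;
\item Breaker has a winning strategy, and his winning first moves all lie in $J$ if $\Phi$ is true, and all lie outside $J$ if $\Phi$ is false.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\exists x_1[(x_1\wedge\Phi)\vee(\neg x_1\wedge\neg\Phi)]$ in the prenex form $\exists x_1\forall y_1\cdots\exists x_r\forall y_r\,\varphi$. This formula is true, and the only correct choice of $x_1$ is the truth value of $\Phi$. Introduce bits $x_{ji},e_{ji}$ for $j\le i\le r$. Take a NAND circuit which accepts iff $x_{ji}=x_{jj}$ for all $j\le i$ and $\varphi$ holds at
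\[
x_i=x_{ii},\qquad y_i=e_{1i}\oplus\dots\oplus e_{ii}.
\]
A gate $w$ with inputs $u,v$ is described by $u+v+2w-s=2$, with a new bit $s$. So acceptance is equivalent to the solvability of a linear system in auxiliary bits.

Create one \emph{slot} for each pair $(j,i)$ and one for each auxiliary bit, and let $n$ be the number of slots. A \emph{challenge} consists of a slot, a value for its bit ($x_{ji}$ or the auxiliary bit), and a label in $\{0,1\}$. An \emph{answer} is a bit $e$, read as $e_{ji}$ and ignored in auxiliary slots. Number the challenges $\ell=1,\dots,\ell_0$.

Call a multiset of at most $n$ answered challenges \emph{perfect} if it has $n$ elements, uses each slot once, satisfies the linear system, and has label sum $nx_{11}$. These are linear equations in the multiplicities. Use them as the digits in a large base, with the first as leading digit. This gives positive integers $d(\ell,e)$ and $D$ such that the multiset is perfect iff $\sum d(\ell,e)=D$.

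Choose $\omega>\max(D,n\max d)$ and put $I=[D-\omega+1,D-1]$ and $\Omega=3(\ell_0+1)\omega$. Then $0\in I$, and $I$ represents every residue modulo $\omega$ except $D$. The token values are:
\begin{itemize}
\item $3\ell\omega$, for each challenge $\ell$;
\item the \emph{replies} $-3\ell\omega+d(\ell,e)$ and $-3\ell\omega+d(\ell,e)-\omega$;
\item the negatives of the replies, and $\pm\Omega$.
\end{itemize}
Let $J$ consist of the challenge tokens with label $1$.

If a round ends with the sum outside $I$, Breaker wins by repeating $\Omega$ or $-\Omega$. Suppose a round starts with the sum in $I$. If Breaker takes a token which is not a challenge, Maker can cancel it. If he takes challenge $\ell$, only a reply to $\ell$ can return the sum to $I$. Maker can do so with answer $e$ iff the multiset of answered challenges does not become perfect.

Breaker therefore wins as follows. For $i=1,\dots,r$ he chooses $x_i$ correctly and challenges the slots $(j,i)$ with the bits $x_j$. He then challenges the auxiliary slots with their correct bits. He always uses the label $x_1$.

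If his first move is not a challenge, Maker cancels it, and no perfect multiset can arise. Suppose it is a challenge with the wrong label $z$. There are functions $y_i=f_i(x_1,\dots,x_i)$ which falsify $\varphi$ whenever $x_1=z$. When the last of the slots $(1,i),\dots,(i,i)$ is first challenged, Maker answers so that $y_i=f_i(x_{1i},\dots,x_{ii})$. Again no perfect multiset arises, and Maker wins.
\end{proof}

\subsection{The Players}

Take the game of Proposition \ref{token}, and put $N=m+11$ and $m^*=m-2n\ge7n$. Fix a large absolute integer $L$, then a larger absolute integer $C$, and set
\begin{gather*}
\tau=(N\Omega)^{-CN},\quad \beta=\tau,\quad g=\tau^5,\quad \alpha=\tau^9,\quad \eta=\tau^{40n},\quad \zeta=\tau^4\eta,\\
h=\alpha\beta^2,\quad p=\alpha\beta^3,\quad \mu=p\zeta,\quad \xi=\tau^{100n}.
\end{gather*}
The letter $c$ denotes positive constants. These, and the constants in $O(\cdot)$ and $\asymp$, may depend on $L$, except in $O(1/L)$. We write $x\approx y$ for $x=y(1+O(1/L))$. Finally, $\Ot(x)$ is a quantity of absolute value at most $(N\Omega)^{C_0N}x$, where $C_0$ does not depend on $C$. One factor $\tau$ thus outweighs everything hidden in $\Ot$.

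The players form six \emph{tiers}.
\[
\begin{array}{lll}
\text{tier}&\text{players}&\text{marksmanships}\\ \hline
\text{snipers}&X_1,X_2&1-\alpha,\ \ 3/5\\
\text{guards}&G_1,G_2,G_3,G_4&\alpha L,\ \ \alpha w_2,\ \ \alpha w_3,\ \ \alpha\\
\text{watchman}&H&h\\
\text{trio}&B,Y,Y'&p(1+\eps_B),\ \ p(1+\eps_Y),\ \ p\\
\text{gauge}&Z&\mu\\
\text{tokens}&k=1,\dots,m&\mu g(1-\eta v_k+k\eta^2)
\end{array}
\]
Four parameters will be fixed in Section \ref{calib}. They satisfy
\begin{equation}\label{sizes}
\begin{gathered}
w_2=L-2-1/L+O(\beta),\qquad w_3=1+4\beta+O(\beta^2),\\
g\le\eps_B=\Ot(g),\qquad g\eta\le\eps_Y=\Ot(g\eta).
\end{gathered}
\end{equation}
The cyclic order is
\[
X_1,\ Y,\ Y',\ X_2,\ G_1,\ G_2,\ G_3,\ G_4,\ H,\ B,\ \text{tokens},\ Z,
\]
and $Y'$ shoots first. The first five tiers form the \emph{core}. Core players other than snipers are \emph{middle} players, and $Y,Y'$ are the \emph{twins}. The \emph{top} of a state is its highest nonempty tier.

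Let $W(A)=\sum_{i\in A}p_i$, and let $A^-$ be $A$ without its strongest member ($\emptyset^-=\emptyset$). The set of living tokens is always denoted by $S$, and $t(S)=W(S^-)/\mu$. Put
\[
t_0=g\Big(m^*-1-\eta\Big(\Omega+\sum_kv_k\Big)\Big),\quad
\theta_-=t_0+g\eta(a-\tfrac12),\quad \theta_+=t_0+g\eta(b+\tfrac12).
\]
If $|S|=m^*$, a token of value $-\Omega$ remains, so $t(S)=t_0+g\eta\sigma+\Ot(g\eta^2)$, where $\sigma$ is the sum of the removed values. Larger sets have $t(S)>\theta_++g/2$ and smaller sets have $t(S)<\theta_--g/2$. Hence $t(S)$ is always at distance at least $g\eta/3$ from $\theta_\pm$, and
\begin{equation}\label{window}
\theta_-<t(S)<\theta_+\iff |S|=m^*\text{ and }\sigma\in I.
\end{equation}
A state is \emph{open} if the whole trio and $Z$ are alive and (\ref{window}) holds.

The plan is as follows. When the trio comes to the top, $B$ aims at $Y'$ if the state is open and at $Y$ otherwise; he is steered by $Z$, whose own choice depends on $t(S)$. So $Y$ has Maker's objective and $Y'$ has Breaker's. While the snipers fight, both twins prefer to waste their shots. Either might gain by wasting one on a weaker core player. But $H$ would then change his aim, which would make $G_3$ change his, to the harm of both twins. So they shoot tokens.

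\subsection{Rare Hits}

With living set $A$, the probability that the next hit is scored by $i$ is
\begin{equation}\label{first}
\frac{p_i\prod_{l\text{ shoots before }i}q_l}{1-\prod_{l\in A}q_l}\le\frac{Np_i}{W(A)}.
\end{equation}
If no sniper is alive, it equals $(p_i/W(A))(1+O(\alpha))$. The \emph{cost} of a hit by $i$ which leaves the set $A'$ alive is $p_i/W(A')\le1$.

\begin{proposition}\label{rare}
\normalfont For any stationary profile and any state with living set $A$, we have $V_j=\Ot(p_j/W(A))$. The plays won by $j$ whose costs have product at most $x$ contribute $\Ot(xp_j/W(A))$.
\end{proposition}

\begin{proof}
Let hits by $i_1,\dots,i_s$ lead through the sets $A=A_0,\dots,A_s=\{j\}$. Then
\begin{equation}\label{tele}
\prod_{r=1}^s\frac{p_{i_r}}{W(A_{r-1})}=\frac{p_j}{W(A)}\prod_{r=1}^s\frac{p_{i_r}}{W(A_r)}.
\end{equation}
Apply (\ref{first}), average over the victims, and sum over at most $N^N$ sequences of shooters.
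\end{proof}

\medskip
Consequently, hits of cost at most $x$ may be redirected or treated as misses, with an error $\Ot(xp_j/W(A))$ in $V_j$. Indeed, treating them as misses multiplies the other probabilities (\ref{first}) by $1+\Ot(x)$. We use this throughout. In particular, in a play won by a core player $j$, a token's hit costs $O(g\mu/p_j)$.

\subsection{The Strongest-Opponent Strategy}

For a set $M$ of middle players, consider the \emph{random-order model}. In it the next hit belongs to $i$ with probability proportional to $p_i$, and everybody aims at his strongest opponent. We allow two modifications, each applied with any probability:
\begin{itemize}
\item the \emph{trio switch}: when the top is the whole trio, $B$ aims at $Y'$;
\item the \emph{guard switch}: when the top is all four guards, $G_3$ aims at $G_4$.
\end{itemize}
Let $R_j(M)$ be the probability that $j$ wins, which is zero for $j\notin M$, and put
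\[
\rho_j(M)=W(M)R_j(M),\qquad F_j(M)=\rho_j(M)+\rho_j(M^-)+\rho_j(M^{--})+\cdots.
\]
For three players of strengths $x>y>z$, without switches, the winning probabilities are
\begin{equation}\label{truel}
\frac{x^2}{(x+y+z)(x+z)},\qquad\frac{y}{x+y+z},\qquad\frac{z}{x+y+z}\Big(1+\frac{x}{x+z}\Big).
\end{equation}
Let $M^\circ$ be $M$ without its second strongest member, and let $\lambda(M)$ be the largest marksmanship in $M$ divided by $W(M^\circ)$. Unless a switch acts in $M$ itself, conditioning on the first hit gives
\begin{equation}\label{rec}
\rho_j(M)=\lambda(M)\rho_j(M^\circ)+\rho_j(M^-),\qquad\rho_j(\{j\})=p_j.
\end{equation}
For a nonempty set $U$ of guards put $e(U)=\sum_{i\in U}R_i(U)/p_i$. For one, two and three guards of strengths $x>y>z$, this equals
\begin{equation}\label{e}
\frac1x,\qquad\frac2{x+y},\qquad\frac2{x+y+z}\Big(1+\frac x{x+z}\Big).
\end{equation}

\begin{proposition}\label{ref}
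\normalfont Let $j\in M$.
\begin{enumerate}
\item[(a)] Without switches, $\rho_j(M)$ is nonincreasing in the marksmanship of each player weaker than $j$.
\item[(b)] We have $\rho_j(M)\asymp p_j$. If $d$ members of $M$ are stronger than $j$, then $F_j(M)\approx f_j2^dp_j$. Here $f_j=1$, except that when $M$ contains the whole trio,
\[
(f_B,f_Y,f_{Y'},f_Z)=(\tfrac12,1,\tfrac78,\tfrac78)\quad\text{or}\quad(\tfrac12,\tfrac54,\tfrac34,\tfrac78),
\]
according as the trio switch is off or on. If the strongest member of $M$ is a guard other than $j$, then $\rho_j(M)\approx F_j(M)/2$.
\item[(c)] If $M=U\cup K$, where $U\ne\emptyset$ is the set of guards in $M$ and $j\in K$, then $R_j(M)=e(U)F_j(K)(1+O(\beta^2))$.
\item[(d)] If $K$ contains $H$ and no guard, then $F_j(K)$ is as follows, up to a factor $1+O(\beta^2)$.
\[
\begin{array}{l|l|l}
\text{trio members in }K&H&\text{trio members, strongest first}\\ \hline
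\text{at most one}&h&2p\\
\text{two}&(1-\beta)h&2p,\ \ (4-\beta)p\\
\text{three, switch off}&(1-3\beta)h&p,\ \ (4-2\beta)p,\ \ (7+O(\beta))p\\
\text{three, switch on}&(1-3\beta)h&p,\ \ (5+O(\beta))p,\ \ (6+O(\beta))p
\end{array}
\]
\item[(e)] If $V_j$ is the winning probability in the sequential game on $M$ with the same targets, then $V_j=R_j(1+O(\alpha))$ and, for every $l\in M$,
\[
\frac{\partial\log V_j}{\partial p_l}=\frac{\partial\log R_j}{\partial p_l}+O(\alpha/p_j).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from (\ref{rec}) by induction.

Suppose that $k$ belongs to a higher tier than all members of $K$. Iterating (\ref{rec}) gives
\begin{equation}\label{dom}
\rho_j(K\cup k)=F_j(K)\big(1-O(W(K)/p_k)\big).
\end{equation}
We have $\lambda(M)\approx1$ unless the top is the whole trio. With $\lambda=1$, (\ref{rec}) gives $\rho_j=p_j$ for $d=0$ and $\rho_j=2^{d-1}p_j$ for $d\ge1$. When the top is the whole trio, its members win with probabilities $(\frac16,\frac13,\frac12)$, or $(\frac16,\frac12,\frac13)$ with the switch on, and $R_Z=\zeta$, all up to a factor $1+\Ot(g)$. For such $M$ the values $F_B,F_Y,F_{Y'}$ are thus $\frac12p,2p,\frac72p$ or $\frac12p,\frac52p,3p$, and $F_Z$ is $7\mu$. By (\ref{dom}) and (\ref{rec}), each further stronger player approximately doubles them. The guard switch changes $\rho_j$ by $O(1/L)p_j$. This proves (b).

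For (c), hits by members of $K$ cost $O(\beta^2)$ while two guards are alive; when one guard is left, apply (\ref{dom}). Part (d) follows from (\ref{rec}) and $p/h=\beta$. For example, ignoring $Z$ and the differences within the trio, $\rho_Y(H,B,Y,Y')=p/(1+2\beta)+p$ and $\rho_Y(B,Y,Y')=\rho_Y(Y,Y')=p$.

For (e), by (\ref{first}) each of the boundedly many sequences of hits has its random-order probability (\ref{tele}), multiplied by a factor $1+O(\alpha)$ with bounded partial derivatives. The partial derivatives of (\ref{tele}) are $O(1/W(M))$, because every $A_r$ contains $j$. Finally $R_j\asymp p_j/W(M)$.
\end{proof}

\subsection{Calibration}\label{calib}

Each equation below involves an explicit rational function of bounded size. We solve it to within $\xi$ by bisection, which takes polynomial time.

\paragraph{The trio.} Put
\begin{gather*}
u(x)=\frac1{1-(1-x)(1-\mu)},\qquad \pi=\frac y{1-(1-y)(1-x)},\\
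\Theta(x,y)=\frac{(1-y)u(y)}{\pi u(y)+(1-\pi)u(x)}.
\end{gather*}
We have $\Theta(y,y)=1-y$. For $x,y=p(1+\Ot(g))$, the derivatives of $\Theta$ in $\log x$ and $\log y$ are $\frac12+\Ot(g)$ and $-\frac12+\Ot(g)$. Choose $p_B$ and then $p_Y$ so that
\begin{equation}\label{cal1}
\Theta(p_B,p_{Y'})=1+\theta_+,\qquad\Theta(p_B,p_Y)=1+\theta_-.
\end{equation}
Then $\eps_B\approx2\theta_+$ and $\eps_Y\approx2(\theta_+-\theta_-)$, as required in (\ref{sizes}).

\paragraph{The guard $G_3$.} Consider the sequential game on $G_3,G_4,H,B,Y,Y',Z$, with $p_Z$ replaced by $z\in[0,\mu]$ and with everybody aiming at his strongest opponent. Let $o_G(z)$ and $o_B(z)$ be $H$'s options $G_3$ and $B$. In the random-order model, (\ref{rec}) shows that $o_B/o_G$ is
\[
\frac{(1+\lambda(M_B))W(M_G)}{W(M_B)}\Big(1+\frac{p_Y+p_{Y'}+z}h\Big),
\]
where $M_G$ and $M_B$ are the living sets after the two kills. The first factor is $2/(1+w_3)+O(\beta^2)$, and its derivative in $z$ is $O(1/\alpha)$. By Proposition \ref{ref}(e), we can choose $w_3=1+4\beta+O(\beta^2)$ with $o_B/o_G=1$ at $z=\mu/2$, and the $z$-derivative of $\log(o_B/o_G)$ is $(1+O(\beta))/h$. Hence
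\begin{equation}\label{cal2}
\log\frac{o_B(\mu)}{o_G(\mu)}\ge\frac\mu{3h},\qquad\log\frac{o_B(0)}{o_G(0)}\le-\frac\mu{3h}.
\end{equation}

\paragraph{The guard $G_2$.} Consider the sequential game on the four guards and $H$, with everybody aiming at his strongest opponent. Let $o_1$ and $o_4$ be $G_3$'s options $G_1$ and $G_4$. Let $o_1'$ be the value of $o_1$ when $H$'s shots are made harmless while the living set is $\{G_3,G_4,H\}$. Since those shots were aimed at $G_3$, we have $o_1'-o_1\asymp\beta^2$. By (\ref{truel}),
\[
o_1=\frac1{w_2+2}+O(\beta),\qquad o_4=\frac{2L+1}{(L+1)(L+w_2+1)}+O(\beta).
\]
The difference of the two fractions has the sign of $L^2-2L-1-Lw_2$. So we can choose $w_2$ as in (\ref{sizes}) with
\begin{equation}\label{cal3}
o_4=(o_1+o_1')/2.
\end{equation}

\section{Nash Equilibria}\label{sec04}

Fix a $\xi$-equilibrium of this Nuel. We determine the relevant targets tier by tier. Every strict comparison of options below has a margin much larger than $\xi$. Throughout, $M$ is the set of living middle players.

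Call a core player \emph{decisive} if he belongs to the top, or if the top has only one member.

\begin{proposition}\label{dec}
\normalfont A decisive player who has an opponent in the core aims at his strongest opponent, with two exceptions. If the top is the whole trio, $B$ aims at one of the twins. If the top is all four guards, $G_3$ aims at $G_1$ or $G_4$.

Set the two switches as the equilibrium does when the current lower players are alive. Then, for $j\in M$:
\begin{enumerate}
\item[(i)] With no sniper alive, $V_j=R_j(M)+\Ot(\beta^2p_j/W(M))$.
\item[(ii)] With one sniper $X$ alive, $V_j=F_j(M)/p_X-W(M')R_j(M)+\Ot(\beta^2p_j)$, where $M'$ consists of the members of $M$ who do not shoot before $X$'s next turn.
\item[(iii)] With both alive, $V_j$ is $F_j(M)$ if $X_1$ shoots before $X_2$, and $\frac75F_j(M)$ otherwise, up to $\Ot(\beta^2p_j)$.
\end{enumerate}
\end{proposition}

\begin{proof}
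We use induction on the number of living players. First, the claims about targets imply the formulas. Hits by players who are not decisive cost $O(\beta^2)$, which gives (i). In (ii), start just after $X$'s turn. A middle player $i$ kills $X$ first with probability $(p_i/p_X)(1+O(\alpha))$, and otherwise $X$ removes the strongest member of $M$. Iterating gives $F_j(M)/p_X$. A later starting point loses the first shots of $M'$. In (iii), if $X_2$ shoots first he survives with probability $\frac35+O(\alpha)$, and $\frac35\cdot\frac53+\frac25=\frac75$.

Now we compare options, using the induction hypothesis in smaller states.

\emph{Case I: the top is one player $k$.} Another core player $j$ gets at least $cp_j/W(A\setminus k)$ by killing $k$, and $\Ot(p_j/p_k)$ otherwise. Since $W(A\setminus k)/p_k=O(\beta)$, he aims at $k$.

So each option of $k$ is, up to $\Ot(g\mu/p_k)$, a product of factors $Qp_k/(1-q_kQ)$. Here $Q$ is the probability that all his remaining core opponents miss in one round, and there is one factor for each successive set of them. Killing the strongest opponent makes every $Q$ at least as large as any other choice does. It increases the first $Q$ by at least $c\min(\mu,p\eps_Y)\ge cg\mu/\tau^4$. The resulting gain exceeds the error.

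\emph{Case II: the top is both snipers.} A sniper who kills the other gets $1-\Ot(\alpha)$. Any other option is at most $\frac25+\Ot(\alpha)$.

\emph{Case III: the top has several guards, or several trio members.} The options of a top player are given by the random-order model on the top alone. The error is $\Ot(\beta^2)$ for guards and $O(\alpha)$ for the trio. With two players on top, killing the other is clearly best. With three, killing the stronger top opponent beats killing the weaker. The margin is at least $c\beta$ for a guard and $cg$ for a twin.

With four guards we use (\ref{truel}). Each of $G_1,G_2$ gets about $1$ by killing the other and about $\frac12$ by killing a weaker guard. The options $G_1,G_2,G_3$ of $G_4$ are, up to $O(\beta)$,
\[
\frac{2w_2+1}{(w_2+1)(w_2+2)}>\frac{2L+1}{(L+1)(L+2)}>\frac1{w_2+2}.
\]
For $G_3$, option $G_2$ is worse than option $G_1$ by a constant.

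Finally, a top player who kills a lower player gets an average of outcomes in which he is dead or another top player is. None is better than his best option, up to the stated error. With probability at least $c$ the outcome is worse by at least $c$ (by $cg$ for a twin): either he is killed, or the strongest player is the one who hits. So he does not aim at a lower player.
\end{proof}

\bigskip
\noindent The next proposition shows how the tokens influence the core.

\begin{proposition}\label{gauge}
\normalfont Suppose that the top consists of $B$ and one twin, and that $Z$ is alive. Let $\theta=\theta_-$ if the twin is $Y$, and $\theta=\theta_+$ if it is $Y'$. Then $Z$ aims at $B$ if $t(S)<\theta$, and at a token otherwise.

If the top is the whole trio, $B$ aims at $Y'$ in open states and at $Y$ in all others.
\end{proposition}

\begin{proof}
When only tokens are alive, each wins with probability at least $(2N)^{-N}$, since he may score all the hits. With $Z$ also alive, a token's value is $\Ot(g)$. So tokens aim at $Z$ when he is the only core player. Their value is then at least $cg(2N)^{-N}$, whereas it is $\Ot(g\zeta)$ if a trio member is alive. So when the core consists of $Z$ and one trio member, the tokens aim at the trio member.

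Let $\Lambda(S)$ be $Z$'s best winning probability when the tokens of $S$ all aim at him and shoot first. He attains it by killing the strongest first, and his actual value is within $N\xi$ of it. With $Q=\prod_{k\in S}q_k$ and $\Lambda(\emptyset)=1$,
\[
\Lambda(S)=\frac{Q\mu}{1-(1-\mu)Q}\,\Lambda(S^-)=\frac{\Lambda(S^-)}{1+W(S)/\mu}\,(1+\Ot(g\mu)).
\]
In the remaining computations for $Z$ we omit factors $1+\Ot(g\zeta)$.

Suppose $Z$ faces one trio member, of marksmanship $x$, and the tokens are about to shoot. That player is killed before he hits $Z$ with probability $(\mu+W(S))u(x)$. So $Z$'s value is $\mu u(x)\Lambda(S^-)$.

Now let both $B$ and a twin of marksmanship $y$ be alive. The order is twin, $B$, tokens, $Z$. Thus $Z$'s option $B$ is
\[
(1-y)\,\mu u(y)\Lambda(S^-),
\]
and killing the twin is worse by a factor $1-cg$. His option for a token $k$ is
\[
\mu\big(\pi u(y)+(1-\pi)u(p_B)\big)\Lambda\big((S\setminus k)^-\big),
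\]
where $\pi$ is the probability that the twin hits before $B$ does. In this formula we have ignored two kinds of hits made while both trio members live. A token's hit costs $O(g\zeta)$. A further hit by $Z$ costs $O(\zeta)$ and changes his value only by a factor $1+\Ot(g)$. Both effects are within the omitted factor.

The maximum of $\Lambda((S\setminus k)^-)$ over $k$ is $\Lambda(S^{--})=(1+t(S))\Lambda(S^-)$. So the best token option divided by option $B$ is $(1+t(S))/\Theta(p_B,y)$. The first claim follows from (\ref{cal1}), since $|t(S)-\theta|\ge g\eta/3$ and $\zeta=\tau^4\eta$.

Now let $B$ kill one twin and leave the other, of marksmanship $y$. If $Z$ is dead or aims at a token, $B$'s value is
\[
\frac{(1-y)p_B}{1-(1-y)q_B}\,\nu\,(1+\Ot(g\zeta)).
\]
Here $\nu$ is $B$'s probability of beating $Z$ alone, or $1$ if $Z$ is dead, and does not depend on $y$. If $Z$ aims at $B$, there is an additional factor $1-\zeta/2$. The fraction favors killing $Y$ by a relative amount $\asymp\eps_Y$. By (\ref{sizes}), this is much larger than $g\zeta$ and much smaller than $\zeta$. So $B$ kills $Y'$ exactly when $Z$ would aim at him against $Y'$ but not against $Y$. This happens exactly in the open states.
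\end{proof}

\bigskip
\noindent We next show that the death of $Z$ or of a trio member turns on the guard switch.

\begin{proposition}\label{guard}
\normalfont Suppose that the top is a set $U$ of at least two guards, that $H$ is alive, and that the state is not open. Then every lower core player aims at the strongest guard, with the following exceptions.
\begin{enumerate}
\item[(a)] If $U=\{G_3,G_4\}$ and the whole trio and $Z$ are alive, $H$ aims at $B$.
\item[(b)] If the whole trio is alive, and $U=\{G_3,G_4\}$ or $U\supseteq\{G_1,G_2\}$, then $B$ aims at a twin. If in addition the death of some token would make the state open, $Y$ aims at such a token.
\end{enumerate}
If $|U|=4$, then $G_3$ aims at $G_1$ when the whole trio and $Z$ are alive, and at $G_4$ otherwise.
\end{proposition}

\begin{proof}
Let $K=M\setminus U$ and $j\in K$. By Propositions \ref{ref}(c) and \ref{dec}, up to a factor $1+\Ot(\beta^2)$, killing a guard $k$ gives $e(U\setminus k)F_j(K)$. Killing anyone else gives $e(U)F_j(K\setminus k)$, with the switches set for the new state.

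By (\ref{e}), the best guard to kill is the strongest, by a relative margin of at least $c\beta$. For either position of the guard switch, the ratio $e(U^-)/e(U)$ is
\[
\begin{array}{ll}
1+2\beta+O(\beta^2)&\text{if }U=\{G_3,G_4\},\\
\text{between }1+c\text{ and }1+O(1/L)&\text{if }U\supseteq\{G_1,G_2\},\\
\text{at least }L/5&\text{otherwise.}
\end{array}
\]
We compare this with $F_j(K\setminus k)/F_j(K)$. By Propositions \ref{ref}(b),(d) and \ref{gauge}, the latter is at most $1+O(\beta^2)$, except in these cases.
\begin{itemize}
\item $B$ kills one of two living twins: about $2$.
\item $Y$ kills a token and opens the state: about $5/4$.
\item $Y$ kills $Y'$ while $B$ is alive: $1+\beta/4+O(\beta^2)$.
\item $H$ kills one of two living trio members: $1+\beta+O(\beta^2)$.
\item $H$ kills one of three living trio members: $1+2\beta+O(\beta^2)$.
\end{itemize}
This settles every target except that of $H$ when $U=\{G_3,G_4\}$ and the whole trio is alive. There he chooses between $G_3$ and a trio member.

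After any of these kills, the cases already settled show that all core players aim at their strongest opponents for as long as $H$ lives. So $H$'s options equal those of the token-free game, up to a factor $1+\Ot(g\mu/h)$. Leaving a twin alive in place of $B$ does not decrease $\rho_H$, by Proposition \ref{ref}(a), and it decreases $W$ by a relative amount of at least $cg\beta^3=c\tau^8$. The error in Proposition \ref{ref}(e) is $O(\tau^9)$. Hence $B$ is the best trio member to kill. By (\ref{cal2}), $H$ prefers $B$ to $G_3$ if $Z$ is alive, and $G_3$ to $B$ if $Z$ is dead.

Finally, in the options of $G_3$, hits by players below $H$ cost $O(\beta^3)$, and two hits by $H$ cost $O(\beta^4)$. Up to $\Ot(\beta^3)$, option $G_4$ is therefore $o_4$. Option $G_1$ is $o_1'$ if the whole trio and $Z$ are alive, and $o_1$ otherwise. Now apply (\ref{cal3}) and $o_1'-o_1\asymp\beta^2$.
\end{proof}

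\begin{proposition}\label{sniper}
\normalfont Suppose that both snipers, all guards, $H$ and $B$ are alive.
\begin{enumerate}
\item[(a)] If the whole core is alive and $|S|>m^*$, then the guards and $H$ aim at $X_1$, and $B$ aims at a twin. If $|S|\ge m^*+2$, both twins aim at tokens.
\item[(b)] If exactly one twin is alive, then the guards, $H$ and $B$ aim at $X_1$. The twin aims at $Z$ or a token, provided one of these is alive.
\end{enumerate}
\end{proposition}

\begin{proof}
We use Propositions \ref{ref}(b) and \ref{dec}, and write $F_j$ for $F_j(M)$. For every middle player $j$, option $X_2$ is at most about $F_j$.

Let $j$ be a guard, $H$ or $B$. His option $X_1$ is about $\frac53F_j-W(M')R_j$. For $j\ne G_1$ the subtracted term is at most $\rho_j\approx F_j/2$. For $j=G_1$ we have $M'=\{G_1\}$, so that term is again about $F_j/2$. Thus option $X_1$ lies between about $\frac76F_j$ and $\frac53F_j$. If $j$ kills a player $k$ who is not a sniper, $X_1$ is the next sniper to shoot, and $j$ gets $F_j(M\setminus k)$. This is at most about $F_j$, except that $B$ gets about $2F_B$ by killing one of two twins.

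Let $j$ be a twin. His option $X_1$ is about $\frac53F_j-\rho_j\approx\frac76F_j$. If he kills a player $k$ who is not a sniper, $X_2$ is the next sniper to shoot, and $j$ gets $\frac75F_j(M\setminus k)$. This is about $\frac75F_j$ if $k$ is weaker than $j$, and at most about $\frac45F_j$ if $k$ is stronger. (In (a) we use $|S|\ge m^*+2$, so that the new state is not open.) This proves (b).

In (a) it remains to compare killing a token with killing $Z$ or, for $Y$, killing $Y'$. Let $U$ be the set of all four guards and $K=M\setminus U$. By Proposition \ref{ref}(c), up to a factor $1+O(\beta^2)$,
\[
F_j(M)=F_j(K)\big(1+W(U)e(U)+W(U^-)e(U^-)+\cdots\big).
\]
Killing a weaker core player changes $F_j(K)$ by a factor $1+O(\beta)$. It also turns on the guard switch, by Proposition \ref{guard}, whereas killing a token does not. Since
\[
e(G_2,G_3,G_4)\approx\frac4{\alpha L},\qquad e(G_1,G_2,G_3)\approx\frac2{\alpha L},
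\]
the switch reduces the bracket by a factor $1-c$. So both twins aim at tokens.
\end{proof}

\bigskip
\noindent One choice is still undetermined. We must make sure that it does not depend on which tokens have been removed.

\begin{proposition}\label{twin}
\normalfont If $Z$ is alive and $|S|>m^*$, then $B$ aims at $Y$ in the states of Propositions \ref{guard}(b) and \ref{sniper}(a).
\end{proposition}

\begin{proof}
Let $B$ kill one twin and leave the other, of marksmanship $y$. Let $\Psi(y)$ be his winning probability in the token-free game in which everybody aims at his strongest opponent, except that:
\begin{itemize}
\item the guard switch is on;
\item the shots of the twin and of $Z$ are harmless while both snipers live;
\item $Z$'s shots are harmless when the top consists of $B$ and the twin.
\end{itemize}
The twins are adjacent in the order, so the same function $\Psi$ serves for both.

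By the preceding propositions, $B$'s option is $\Psi(y)(1+\Ot(g\zeta))$. Indeed, a token's hit costs $O(g\zeta)$, and a hit by $Z$ while both snipers live costs $O(\mu)$. The other hits declared harmless cost $O(p)$ or $O(\zeta)$. They affect only $Z$ and the tokens, whose later hits cost another $O(\zeta)$. The one exception is that the twin may exhaust the tokens, which costs $O(p)^{m^*}\le g\zeta$.

Let $M$ now be the remaining middle players other than $Z$. Put $\widehat\Psi=F_B(M)$ if the snipers are alive and $\widehat\Psi=R_B(M)$ otherwise. We claim that
\begin{equation}\label{der}
\frac{d\log\Psi}{d\log y}=\frac{d\log\widehat\Psi}{d\log y}+O(\alpha).
\end{equation}
The function $\Psi$ is a sum over boundedly many sequences of hits, and each term has a bounded logarithmic derivative in $\log y$. The terms containing a hit by $Z$, or a hit by someone other than $X_1$ while both snipers live, have total relative weight $O(\alpha)$. By (\ref{first}), the others are the terms of $\widehat\Psi$, multiplied by factors $1+O(\alpha)$ whose derivatives in $\log y$ are $O(\alpha)$. This gives (\ref{der}).

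With at most three guards, $\rho_B$ is nonincreasing in $y$ by Proposition \ref{ref}(a). With four guards,
\[
\rho_B(M)=p_{G_1}R_B(M\setminus G_2)+p_{G_3}R_B(M\setminus G_4)+\Big(1-\frac{p_{G_3}}{W(M^-)}\Big)\rho_B(M^-).
\]
Put $r=\rho_B(M^-)\approx\rho_B(M\setminus G_2)$. Since $R_B=\rho_B/W$, the $y$-derivatives of the three terms are at most about $-r/(\alpha L)$, $0$ and $r/(\alpha L^2)$. So the logarithmic derivative of $\rho_B(M)$ in $\log y$ is at most $-cp/\alpha=-c\beta^3$.

It follows that (\ref{der}) is at most $-c\beta^3$ in all cases. Thus $B$ gains a relative amount of at least $c\beta^3\eps_Y\ge c\tau^3g\eta$ by killing $Y$ rather than $Y'$. The error $\Ot(g\zeta)=\Ot(\tau^4g\eta)$ is smaller.
\end{proof}

\bigskip
\noindent We can now show that the twins play the token game.

\begin{proposition}\label{play}
\normalfont In the initial state, $Y'$ aims only at tokens whose removal is a winning first move for Breaker.
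\end{proposition}

\begin{proof}
Define the \emph{default play} of the ten players above $Z$, with $Z$ and the tokens absent. Everybody aims at his strongest opponent, except that:
\begin{itemize}
\item the twins' shots are harmless while both snipers live;
\item $B$ aims at $Y$ in the states of Propositions \ref{guard}(b) and \ref{sniper}(a);
\item $H$ aims at $B$ when the top is $\{G_3,G_4\}$ and the whole trio is alive;
\item $G_3$ aims at $G_4$ when the top is all four guards and the trio is incomplete.
\end{itemize}
Suppose the whole core is alive and $|S|=m^*+1+k$, with $k\ge0$. Consider the vector $(V_Y,V_{Y'})$ minus its value under default play. Denote it by $\mathbf a(S)$ if $Y'$ is the shooter, and by $\mathbf b(S)$ if $X_2$ is. These are the positions reached just after $Y$, respectively $Y'$, kills a token. Put
\[
E_k=\beta^3p^{k+1}\alpha^{\lfloor k/2\rfloor},\qquad
\boldsymbol\Delta(S)=\begin{cases}\mathbf b(S)&k\text{ even},\\ \mathbf a(S)&k\text{ odd}.\end{cases}
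\]
In the token game, the position $S$ has $k+1$ moves left, and Maker is to move iff $k$ is even. We prove by induction on $k\le2n-2$ that
\begin{equation}\label{size}
\mathbf a(S)=\Ot(E_k),\qquad\mathbf b(S)=\Ot\big(\beta^3p^{k+1}\alpha^{\lceil k/2\rceil}\big),
\end{equation}
and
\begin{equation}\label{sign}
\begin{array}{ll}
\Delta_Y\ge c^{k+1}E_k\ \text{ and }\ \Delta_{Y'}\le-c^{k+1}E_k&\text{if Maker wins from }S,\\[2pt]
\boldsymbol\Delta=\Ot(\tau E_k)&\text{if Breaker wins from }S.
\end{array}
\end{equation}

\emph{Case I: $k=0$.} Hits by $Z$ or a token cost $O(\zeta)$, and hits by a twin while both snipers live cost $O(p)$. Together they contribute $\Ot(p^2)=\Ot(\tau E_0)$. Apart from these, Propositions \ref{dec}--\ref{twin} show that play follows the default, with one exception. If Maker has a winning last move, $Y$ aims at a token which opens the state, in the states of Proposition \ref{guard}(b). So if Breaker wins, we are done.

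If Maker wins, $Y$ scores such a hit with probability $\asymp\alpha\beta^3$. Indeed, a middle player must first kill the surviving sniper, which happens with all four guards alive with probability $\asymp\alpha$, and then $Y$ must hit before the guards settle their fight. After this hit the twins get about $e(U)(5p,6p)$, by Proposition \ref{ref}(c),(d). Under default play the same hit kills the strongest guard and gives them about $e(U^-)(4p,7p)$. In these states $e(U^-)\approx e(U)\asymp1/\alpha$. So $Y$ gains, and $Y'$ loses, an amount $\asymp\alpha\beta^3\cdot p/\alpha=E_0$.

\emph{Case II: $k\ge1$.} Condition on the first hit. Suppose it is scored by one of the ten players other than a twin. From then on, as long as the trio is complete, none of the ten aims at $Z$ or a token, and $S$ is too large for one kill to open the state. Once the trio is incomplete, their aims at one another do not depend on $Z$ or $S$, unless a twin exhausts the tokens. So play follows the default, with an error $\Ot(\zeta p)$ in the twins' values.

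If the first hit is a twin's, he kills a token, by Proposition \ref{sniper}. Let $S_Y$ and $S_{Y'}$ be the sets left by the choices of $Y$ and $Y'$; if they randomize, the corresponding terms below are averaged. To shoot in the next round, a twin must wait for $X_1$ to miss, which has probability $\alpha$. Hence
\begin{align*}
\mathbf a(S)&=\kappa_1\,p\,\mathbf b(S_{Y'})+\kappa_2\,\alpha p\,\mathbf a(S_Y)+\Ot(\zeta p),\\
\mathbf b(S)&=\kappa_3\,\alpha p\,\mathbf a(S_Y)+\kappa_4\,\alpha p\,\mathbf b(S_{Y'})+\Ot(\zeta p),
\end{align*}
with all $\kappa_i\asymp1$. We have $\zeta p=\tau^{40n+16}\le\tau\alpha E_k$, so (\ref{size}) follows. In the line which defines $\boldsymbol\Delta(S)$, the second term is $\Ot(\alpha E_k)$. Therefore, up to $\Ot(\tau E_k)$,
\[
\boldsymbol\Delta(S)=\kappa_1\,p\,\boldsymbol\Delta(S_{Y'})\ \ (k\text{ odd}),\qquad
\boldsymbol\Delta(S)=\kappa_3\,\alpha p\,\boldsymbol\Delta(S_Y)\ \ (k\text{ even}).
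\]
The default values do not depend on the token killed. So for odd $k$, $Y'$ maximizes $\Delta_{Y'}(S_{Y'})$ to within $\xi$. By (\ref{sign}) for $k-1$, he makes a winning move for Breaker whenever there is one. Likewise, for even $k$, $Y$ makes a winning move for Maker whenever there is one. This proves (\ref{sign}) for $k$.

The initial state has $k=2n-1$, and Breaker has a winning move. The same comparison shows that $Y'$ chooses one.
\end{proof}

\bigskip
\begin{proof}[Proof of Theorem \ref{main}]
All the parameters have polynomially many bits and are computable in polynomial time, and the marksmanships are distinct. So part (a) follows from Propositions \ref{token} and \ref{play}. Deciding $\Phi$ is PSPACE-complete \cite{SM}.

For (b), let $D_A$ be a common denominator, of polynomial length, of the probabilities (\ref{first}) for the living set $A$. Let $D_r=\prod_{|A|\le r}D_A$. In the canonical equilibrium, $D_rV_j$ is an integer at every state with $r$ living players. The table of these integers and of the targets has length at most exponential in a fixed polynomial of the input length.

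Table $r$ is obtained from table $r-1$ by comparisons, sums and products of integers. These operations have uniform circuits of polylogarithmic depth. They can therefore be carried out in space polylogarithmic in the length of the table \cite{Bor}, which is polynomial in the input length. Compose the $N$ stages, recomputing each bit of an intermediate table when it is needed. This multiplies the space by at most $N$.
\end{proof}

\section{Some Additional Remarks}\label{sec05}

The theorem carries over to the survival payoff of \cite{Keh}. Keep the rules of Section \ref{sec02}, but give each player one unit for every turn in which he is alive, discounted by $\gamma$, with the winner living forever. The expected duration is at most $N/\min_ip_i$. So a player's payoff, multiplied by $1-\gamma$, lies between $V_j$ and $V_j+(1-\gamma)N/\min_ip_i$. If $1-\gamma\le\xi\min_ip_i/N$, every stationary subgame perfect equilibrium of the discounted game is thus a $\xi$-equilibrium. Finding its first target is PSPACE-hard, with $\gamma$ part of the input.

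The winning probabilities are hard to compute as well. The first shooter's options are winning probabilities in smaller Nuels, and knowing them to within $\xi/2$ identifies a target used in some $\xi$-equilibrium. So computing the canonical winning probabilities to a given number of binary digits is PSPACE-hard under Turing reductions.

Three restrictions should be kept in mind. First, $\xi$ is exponentially small, and we prove nothing about approximation at constant or inverse polynomial precision. Second, we consider only stationary equilibria. Third, firing is compulsory. The twins are in the position of the weakest player of the truel, who would like to shoot in the air \cite{Gardner}; the reduction works because they must waste their shots on somebody. In the duel of \cite{Keh}, where abstention is allowed and only survival is rewarded, never shooting is an equilibrium, and finding one equilibrium is trivial.

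\section{Conclusion}\label{sec06}

We have shown that the simple solution of the sequential truel has no efficient extension to $N$ players, unless $\mathrm P=\mathrm{PSPACE}$. With compulsory fire and marksmanships given in binary, choosing a stationary equilibrium target is PSPACE-complete, although the game is specified by one number per player. Several questions remain.

First, is it hard to approximate the winning probabilities within a constant, and does hardness persist when the marksmanships are bounded away from zero?

Secondly, what is the complexity of the winner-take-all Nuel when abstention is allowed, or when the shooter is drawn at random in each turn? Our construction does not apply to either variant.

Finally, it would be useful to identify broad classes of marksmanship vectors for which a simple targeting rule is an equilibrium.

\end{document}
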